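# A Short Proof of the Finite Test for Equivalence between ℓ¹ and ℓ⁰ Minimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sharon, Wright and Ma showed that the number of errors that ℓ¹ minimization corrects for an $m\times n$ encoding matrix can be computed from one codeword for each set of $n-1$ rows. We give a short, self-contained proof of their theorem. The reduction to finitely many codewords takes one paragraph. It uses only that a piecewise linear function of one variable which tends to $+\infty$ at both ends is smallest at a breakpoint. The proof covers every matrix of full column rank and also yields the criterion for diagonal rescaling.**

## I. INTRODUCTION

An exact analysis of ℓ¹ decoding for a fixed matrix has two parts:

1) *Characterization:* Expressing successful decoding as an inequality that all nonzero codewords must satisfy.
2) *Finite reduction:* Finding a finite list of codewords on which it suffices to test that inequality.

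The first part is the familiar null space property [3, Ch. 4], which follows from the triangle inequality. The second is the main result of Sharon, Wright and Ma [1, Prop. 3 and Thm. 4]; see also [2]. For an $m\times n$ matrix in which any $n$ rows are independent, they prove that it suffices to test the codewords with $n-1$ zeros. Their proof repeatedly perturbs a violating codeword while controlling its signs and two partial sums.

Two other routes to the reduction are available. The closest later work is that of Kaba *et al.* [4], which builds on [5]. They maximize a convex function over a section of the ℓ¹ ball and identify the extreme points of the section with normalized vectors of minimal support. Alternatively, one can apply Rockafellar's theorem [6], [7] that every vector of a subspace is a sum, without cancellation, of vectors of minimal support. Neither route requires general position.

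*Contributions of this paper:* We give a simpler proof of the known reduction. We move a supposed counterexample along a codeword that has *already passed the test*. The tested function then tends to $+\infty$ at both ends of the line, so its minimum on the line supplies a new zero coordinate. Signs may change freely along the way, and no extreme points or decompositions are needed.

The ingredients are classical. Induction on the support by cancelling a coordinate is used in [6], [7], and a related elimination is used in [1]. Minimizing a sum of absolute values at a breakpoint is the weighted median principle of least absolute deviations fitting (see, e.g., [8]). With weights of both signs, it is a folklore way to check absolute value inequalities. What we add is the use of the test itself to keep this nonconvex minimization bounded. No cited result is needed in the proofs.

*Organization of this paper:* §II fixes the problem and notation. §III proves the finite test and the correctness of the algorithm of [1]. §IV treats rescaling, and §V compares the proof with the earlier ones.

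## II. SPARSE ERRORS AND ℓ¹-ℓ⁰ EQUIVALENCE

### A. The decoding problem

Throughout, $A\in\mathbb R^{m\times n}$ has rank $n$, with $m>n\ge1$. This is weaker than the general position hypothesis of [1], and without it no minimizer below is unique. The elements of $\operatorname{span}(A)$ are called *codewords*, and $\|u\|_0$ is the number of nonzero entries of $u$.

We say that $A$ *corrects $T$ errors* if, whenever $\|y-Ax_0\|_0\le T$, the vector $x_0$ is the unique minimizer of $\|y-Ax\|_1$. With $e=y-Ax_0$ and $z=x_0-x$, this reads

$$\|e+Az\|_1>\|e\|_1\quad\text{whenever }\|e\|_0\le T\text{ and }z\ne0. \tag{1}$$

The largest such $T$ is denoted $T^*(A)$.

If the columns of $A$ are a basis of $\ker B$, then (1) also says that every $e$ with $\|e\|_0\le T$ is the unique solution of $Bw=Be$ of least ℓ¹ norm. Sparse signal reconstruction is therefore covered as well.

### B. Measuring concentration

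Let $M=\{1,\dots,m\}$. For $J\subset M$, let $u_J$ agree with $u$ on $J$ and vanish elsewhere, and put

$$\varphi_J(u)=\|u_{M\setminus J}\|_1-\|u_J\|_1=\|u\|_1-2\|u_J\|_1 .$$

Let $\sigma_T(u)$ be the sum of the $T$ largest of the numbers $|u_i|$. Then

$$\min_{|J|=T}\varphi_J(u)=\|u\|_1-2\sigma_T(u), \tag{2}$$

and the minimum is attained whenever $J$ indexes $T$ entries of largest magnitude.

## III. FINITE TEST FOR ℓ¹-ℓ⁰ EQUIVALENCE

We first name the codewords to be tested. The whole reduction is in the proposition that follows.

*Definition 1:* For each $I\subset M$ with $|I|=n-1$, fix any nonzero $x^I\in\mathbb R^n$ orthogonal to the rows of $A$ indexed by $I$. The codewords $g^I=Ax^I$ are the *test vectors*. Each $g^I$ is nonzero and vanishes on $I$.

*Proposition 2:* Let $\varphi(u)=\sum_i c_i|u_i|$, with real coefficients $c_i$ of any sign. If $\varphi$ is positive at every test vector, then it is positive at every nonzero codeword.

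*Proof:* Otherwise, among the nonzero codewords with $\varphi(u)\le0$, choose one, $u=Ax$, with the fewest nonzero entries. The rows of $A$ orthogonal to $x$ span a space of dimension at most $n-1$, so some $I$ contains the indices of a basis of that space. Then $g=g^I$ vanishes wherever $u$ does. The function

$$f(t)=\varphi(u-tg)=\sum_i c_i|u_i-tg_i|$$

is continuous and piecewise linear, with breakpoints $u_i/g_i$ for $g_i\neq0$. It tends to $+\infty$ as $|t|\to\infty$, because $f(t)/|t|\to\varphi(g)>0$. Hence it attains its minimum at a breakpoint $t^*$. The codeword $u-t^*g$ has fewer nonzero entries than $u$, and $\varphi(u-t^*g)\le f(0)\le0$. By the choice of $u$, this codeword is zero. Thus $u=t^*g$ with $t^*\ne0$, and $\varphi(u)=|t^*|\varphi(g)>0$, a contradiction. ∎

The passage to decoding is the standard null space argument [3, Ch. 4]. We write it out, obtaining Propositions 2 and 3 of [1] together.

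*Proposition 3:* For an integer $0\le T\le m$, the following are equivalent:

- (a) $A$ corrects $T$ errors.
- (b) $\|v+Az\|_1>1$ whenever $\|v\|_1=1$, $\|v\|_0\le T$ and $z\ne0$.
- (c) $\varphi_J(g^I)>0$ for every $I$ and every $J\subset M$ with $|J|=T$.

If $T\le m-n+1$, they are also equivalent to:

- (d) $\varphi_J(g^I)>0$ for every $I$ and every $J\subset M\setminus I$ with $|J|=T$.

*Proof:* (a)⇒(b). This is a special case of (1).

(b)⇒(c). Let $g=g^I$ and $a=\|g_J\|_1$. If $a=0$, then $\varphi_J(g)=\|g\|_1>0$. Otherwise, (b) with $v=-g_J/a$ and $z=x^I/a$ gives $\|g_{M\setminus J}\|_1>a$, as required.

(c)⇒(a). Let $e$ vanish outside a set $J$ of size $T$, and let $z\neq0$. Proposition 2 gives $\varphi_J(Az)>0$. The triangle inequality on the coordinates in $J$ then gives

$$\|e+Az\|_1\ge\|e\|_1+\varphi_J(Az)>\|e\|_1 .$$

(c)⇔(d). Since $g^I$ vanishes on $I$ and $T\le|M\setminus I|$, the minimum in (2) for $u=g^I$ is attained at some $J\subset M\setminus I$. ∎

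Condition (b) is the skeleton condition of [1], and (d) is its finite condition. Under the general position hypothesis of [1], each $g^I$ is unique up to scale, so our fixed choice agrees with the existential formulation used there. The bound $T\le m-n+1$ is implicit in [1] and cannot be dropped. For larger $T$, condition (d) is vacuous, while decoding fails because every test vector has at most $T$ nonzero entries.

In our notation, the algorithm of [1] is as follows.

---

**Algorithm 1** Computing $T^*(A)$ (Sharon, Wright and Ma)

**Input:** $A\in\mathbb R^{m\times n}$ of rank $n$.

1. For each $I\subset M$ with $|I|=n-1$, compute a test vector $g^I$.
2. Sort the magnitudes of its entries and find the largest $s_I\in\{0,\dots,m\}$ with $2\sigma_{s_I}(g^I)<\|g^I\|_1$.

**Output:** $\min_I s_I$.

---

*Theorem 4:* For every $A$ of rank $n$ and every choice of test vectors, the output of Algorithm 1 is $T^*(A)$.

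*Proof:* Since $g^I\ne0$, the integer $s_I$ exists and is less than $m$. Let $0\le T\le m$. By Proposition 3 and (2), $A$ corrects $T$ errors exactly when $2\sigma_T(g^I)<\|g^I\|_1$ for all $I$. As $\sigma_T$ is nondecreasing in $T$, this means $T\le\min_I s_I$. ∎

*Example 5 (Repeated rows):* Let $Ax=(x_1,x_1,x_2,x_2,x_1+x_2)$, so that the rows of $A$ are not in general position. Up to scale, the test vectors are

$$(0,0,1,1,1),\qquad(1,1,0,0,1),\qquad(1,1,-1,-1,0).$$

Each has $s_I=1$, so $T^*(A)=1$.

To see the line minimization of Proposition 2, take $\varphi=\varphi_{\{5\}}$, $u=(2,2,-1,-1,1)$ and $g=(0,0,1,1,1)$. Neither $g$ nor $-g$ agrees in sign with $u$, and

$$f(t)=4+2|t+1|-|t-1|$$

is not convex. Its minimum nevertheless lies at the breakpoint $t=-1$, which gives the sparser codeword $(2,2,0,0,2)$.

## IV. FINITE TEST FOR SCALING PARAMETERS

The rescaling criterion [1, Thm. 8] follows by substituting $DA$ for $A$, as in [1].

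*Theorem 6:* Let $D$ be diagonal with positive diagonal entries, and let $0\le T\le m-n+1$. Then $x_0$ is the unique minimizer of $\|Dy-DAx\|_1$ whenever $\|y-Ax_0\|_0\le T$, if and only if

$$\sum_{j\in J}D_{jj}|g^I_j|<\sum_{j\in M\setminus J}D_{jj}|g^I_j| \tag{3}$$

for every $I$ and every $J\subset M\setminus I$ with $|J|=T$.

*Proof:* Multiplication by $D$ is a bijection that preserves supports, so the first condition says that $DA$ corrects $T$ errors. The matrix $DA$ has rank $n$, and the vectors $Dg^I$ are test vectors for it. Condition (d) for these vectors is (3). ∎

## V. DISCUSSIONS

The null space argument and the sorting step are common to all routes to Theorem 4. The proofs differ in the finite reduction.

1) *Perturbation* [1]. The direction of motion solves a linear system containing an extra equation built from the current signs. Its orientation is then chosen, a ratio test limits the step, and the masses on $J$ and on $M\setminus J$ are estimated separately. Proposition 2 replaces these steps by one unconstrained minimization in one variable.

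2) *Extreme points* [4, Lemmas 3 and 4, Prop. 3]. This route invokes the maximum principle for convex functions on compact convex sets. It must then show that the extreme points of $\operatorname{span}(A)\cap\{\|u\|_1\le1\}$ have minimal support. Proposition 2 needs neither fact.

3) *Sums without cancellation* [6], [7, Lemma 2 and Thm. 3]. Rockafellar's theorem implies the statement of Proposition 2, but must itself be proved. The proof in [7] applies a sign-preserving elimination lemma and the induction hypothesis twice each: first to find a minimal-support vector with compatible signs, then to subtract it and decompose the remainder. Proposition 2 uses one elimination and one appeal to minimality, and accepts a test vector with any signs.

The last two routes must also show that every codeword of minimal support is a multiple of a test vector. This takes the dimension count in the second sentence of our proof of Proposition 2. Beyond that shared step, our reduction consists only of minimizing $f$ for a sparsest counterexample.

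The simplification concerns the proof alone. Algorithm 1 still examines $\binom m{n-1}$ vectors.

## REFERENCES

[1] Y. Sharon, J. Wright, and Y. Ma, "Computation and relaxation of conditions for equivalence between ℓ¹ and ℓ⁰ minimization," manuscript, Coordinated Science Laboratory, University of Illinois at Urbana-Champaign.

[2] ——, "Minimum sum of distances estimator: Robustness and stability," in *Proc. American Control Conference*, 2009, pp. 524–530.

[3] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[4] M. D. Kaba, M. Zhao, R. Vidal, D. P. Robinson, and E. Mallada, "What is the largest sparsity pattern that can be recovered by 1-norm minimization?" arXiv:1910.05652, 2019.

[5] M. Zhao, M. D. Kaba, R. Vidal, D. P. Robinson, and E. Mallada, "Sparse recovery over graph incidence matrices," in *Proc. IEEE Conference on Decision and Control*, 2018, arXiv:1803.09631.

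[6] R. T. Rockafellar, "The elementary vectors of a subspace of $R^N$," in *Combinatorial Mathematics and Its Applications*. University of North Carolina Press, 1969, pp. 104–127.

[7] S. Müller and G. Regensburger, "Elementary vectors and conformal sums in polyhedral geometry and their relevance for metabolic pathway analysis," arXiv:1512.00267, 2015.

[8] P. Bloomfield and W. L. Steiger, "Least absolute deviations curve-fitting," Rutgers University, Tech. Rep. DCS-TR-67, 1977.
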